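# Learning When Connections Are Scarce

Claude

*Autonomous unpublished manuscript*

**Abstract**

An index is a linear classifier in which each feature is connected to only a few of a very large number of classes. Madani, Connor and Greiner conjectured that a small outdegree suffices for accuracy, and that the right connections can be found efficiently. We determine the required outdegree up to logarithmic factors, and show that a learner need not exceed it even during training. Let $K$ be the number of classes. For instances in the unit ball drawn from any distribution, our streaming algorithm comes within $\epsilon$ of the softmax loss of every dense weight matrix whose rows have $\ell_1$ norm at most $B$. It stores
$$O\big(B/\sqrt{\epsilon}+B\log B\,\log((\log K)/\epsilon)\big)$$
classes per feature, where existing greedy analyses give order $B^2/\epsilon$. The first term is optimal. Under a margin $\gamma$ the outdegree is $\tilde O(1/\gamma)$, and every learner needs $\Omega(1/\gamma)$ bits per feature. These bounds depend neither on the number of features nor on the number $l$ that are active in an instance. If finitely many mistakes are required on an arbitrary sequence, the right outdegree is instead $\Theta(\sqrt l/\gamma)$.

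**Keywords:** index learning, many-class learning, sparsity, fully corrective boosting, memory-bounded learning

## 1. Introduction

A system that chooses among millions of classes cannot afford to consider each of them on every instance. Nor can it afford a weight for every pair of a feature and a class. How little can it store, and how little can it look up, without losing accuracy? Can it live within those limits while it is still learning?

Madani et al. (2009) proposed an answer. Each feature keeps a short weighted list of classes, and an instance is classified by adding up the lists of its active features. With $l$ active features and lists of length $d$, this takes $O(dl\log(dl))$ time, however many classes there are. Their approach rests on two informal conjectures: short lists suffice, and good short lists can be discovered efficiently. They supported both with experiments, in which lists of a few tens of entries competed with support vector machines on more than ten thousand classes. They left guarantees open.

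Discovery is the harder question. A correct decision may rest on many tiny votes. Our examples in Appendix A have margin $\gamma$, yet the votes that create this margin have weights of order $\gamma/\sqrt l$. Dropping small weights destroys such a classifier. Random rounding preserves it, but rounding needs the dense weights, and we have no room to learn them. Greedy methods add connections one at a time and so avoid dense weights. However, their known guarantees require the square of the number of connections that rounding does.

We show that this quadratic loss is unnecessary. In our algorithm each feature tests candidate classes one at a time and occasionally admits the best one. All the weights are then refitted. The analysis uses the fact that the classes share one unit of predicted probability. The curvature of the loss along a new connection is governed by the share of its class, and a feature never admits a class twice. The shares move as learning proceeds, and the main step of the proof is a maximal inequality showing that they do not move enough to matter.

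The table below gives the resulting outdegrees. Margins are measured with rows of $\ell_1$ norm at most 1, the normalization used by Madani et al. (2009). The notation $\tilde O$ hides factors polylogarithmic in $K$, $1/\epsilon$, and $B$ or $1/\gamma$.

| Goal | Sufficient throughout training | Necessary |
|---|---|---|
| Excess softmax loss $\epsilon$, row norm $B$ | $O(B/\sqrt\epsilon)+\tilde O(B)$ | $\Omega(B/\sqrt\epsilon)$ |
| Error $\epsilon$, margin $\gamma$ | $\tilde O(1/\gamma)$ | $\Omega\big(\sqrt{\min\{l,\log(1/\epsilon)\}}/\gamma\big)$ |
| Finitely many mistakes in any order, margin $\gamma$ | $O(\sqrt l/\gamma)$ | $\Omega(\sqrt l/\gamma)$ |

The contributions are as follows:

- A streaming algorithm that competes with dense softmax classifiers under a hard, nearly optimal budget on each feature, with no separability or incoherence assumption (Theorem 3).
- Lower bounds on outdegree, and on the memory of arbitrary learners (Theorem 2).
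- A deterministic update that has the perceptron's mistake bound, up to a constant, at the optimal outdegree for that goal (Theorem 11).

Section 2 reviews earlier work. Section 3 defines the problem and states what an index can and cannot represent. Section 4 presents and analyzes the main algorithm. Section 5 treats arbitrary sequences, and Section 6 concludes. The lower bounds are proved in Appendix A.

## 2. Related Work

The relevant areas are classification with many classes, greedy sparse approximation, and learning from streams.

Index learning was introduced by Madani et al. (2007) and developed by Madani and Huang (2008) and Madani et al. (2009). Later methods for many classes include label trees (Choromanska and Langford, 2015; Daumé et al., 2017; Wydmuch et al., 2018) and label hashing (Medini et al., 2019). Their guarantees depend on how well the induced subproblems are solved, whereas we compare directly with the flat linear model. Sparse flat models have been trained by $\ell_1$ regularization (Yen et al., 2016) and by pruning (Babbar and Schölkopf, 2017). Neither approach caps the connections of each feature during training.

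The closest guarantees come from greedy optimization. Shalev-Shwartz et al. (2010) showed that, for smooth losses, fully corrective selection matches a predictor of $\ell_1$ norm $B$ using $O(B^2/\epsilon)$ nonzero weights. ShareBoost (Shalev-Shwartz et al., 2011) is a multiclass version that selects few features but connects each to all classes. Axiotis and Sviridenko (2023) improve the dependence on $\epsilon$ when the logistic loss is small, with sparsity still quadratic in the norm. The block-coordinate Frank–Wolfe bound of Lacoste-Julien et al. (2013), applied with one block per feature, gives $O((B^2+\log K)/\epsilon)$ connections per feature in expectation. We know of no earlier guarantee in our setting that is independent of $l$ and subquadratic in $B$ throughout training.

For squared error in a Hilbert space, Siegel and Xu (2022) proved that the orthogonal greedy algorithm beats the classical rate on dictionaries of small entropy. It thereby attains rates that had been obtained by stratified sampling (Makovoz, 1996). Theorem 3 is in that spirit, but needs a different argument. The softmax loss has no useful strong convexity, we constrain every feature separately, and we cannot store the gradient.

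Several of our tools are borrowed. The view of corrective updates as information projections is due to, among others, Kivinen and Warmuth (1999). Updating a random subset of coordinates to limit their interference comes from parallel coordinate descent (Bradley et al., 2011; Richtárik and Takáč, 2016). Our maximal inequality adapts the dyadic proof of the Rademacher–Menshov inequality (see Kashin and Saakyan, 1989).

Hashing and sketching reduce the memory of linear learners (Weinberger et al., 2009; Steinhardt and Duchi, 2015; Tai et al., 2018), but do not by themselves avoid scoring every class. Truncated gradient (Langford et al., 2009) shrinks weights online without a hard cap. The update in Section 5 is a shrinkage of that kind, with the amount chosen by the frequent-items rule of Misra and Gries (1982). Madani et al. (2009) had already noted a resemblance between their own update and frequent-items algorithms.

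## 3. Many-Class Learning under Outdegree Budgets

We first fix the setting and the measures of accuracy. We then ask how small an accurate index can be, leaving aside how it is found.

### 3.1 The Index and Its Cost

There are $n$ features and $K\ge3$ classes. An example $(x,y)$ consists of an instance $x\in\mathbb R^n$ and a class $y$. We assume throughout that $\|x\|_2\le1$ and that at most $l$ features are *active*, meaning nonzero. Hence $\|x\|_1\le\sqrt l$.

A matrix $W\in\mathbb R^{n\times K}$ gives class $c$ the score $s_c=\sum_f x_fW_{f,c}$ and the probability $p^W_c(x)=e^{s_c}/\sum_{c'}e^{s_{c'}}$. The row of feature $f$ is $W_f$, and its *row norm* is $\|W_f\|_1$. An *index* stores $W$ as a set of weighted edges $(f,c)$, all other weights being zero. The *outdegree* of a feature is its number of edges.

We count one word per weight or identifier, and unit time for real arithmetic, exponentiation and random draws. If all outdegrees are at most $d$, we can sort the edges of the active features by class and obtain all nonzero scores in $O(dl\log(dl))$ time. Each remaining class contributes exactly 1 to the softmax denominator. The same time therefore suffices to find a top class, to compute the denominator exactly, and to sample from $p^W(x)$.

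### 3.2 Measuring Accuracy

For a distribution over examples, the *loss* of $W$ is $L(W)=\mathbb E[-\ln p^W_y(x)]$. Its *error* is the probability that $s_c\ge s_y$ for some $c\ne y$. On that event $p^W_y(x)\le1/2$, so the error is at most $L(W)/\ln2$.

The data have *margin* $\gamma$ if some matrix $U$ with all row norms at most 1 satisfies $s_y-s_c\ge\gamma$ on every example and for every $c\neq y$. The matrix $U$ may be fully dense. By rescaling, every strictly separable finite data set has a positive margin.

The first conjecture can be made precise using systematic sampling (Madow, 1949).

**Lemma 1** *Let $\kappa$ and $B_1,\dots,B_n$ be positive integers, and let $\|U_f\|_1\le B_f$ for all $f$. Some index with outdegrees at most $\kappa B_f$ has loss at most $L(U)+1/(2\kappa^2)$.*

**Proof** For each $f$, place disjoint intervals of lengths $|U_{f,c}|$ in $[0,B_f)$. Overlay a uniformly shifted grid of spacing $1/\kappa$, independently for each feature. Let $W_{f,c}$ be $\operatorname{sign}(U_{f,c})/\kappa$ times the number of grid points in the interval of $c$. Then row $f$ has at most $\kappa B_f$ nonzero entries. Each entry has mean $U_{f,c}$ and lies in a fixed interval of length $1/\kappa$.

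On a fixed example, let $Z_c$ be the change in $s_c-s_y$. It is a sum of independent centered terms with ranges at most $2|x_f|/\kappa$, so Hoeffding's lemma gives $\mathbb Ee^{Z_c}\le e^{1/(2\kappa^2)}$. The loss changes by $\ln\sum_cp^U_c(x)e^{Z_c}$. By Jensen's inequality, this has expectation at most $1/(2\kappa^2)$. ■

### 3.3 The Limits of Sparse Indices

The next theorem shows that Lemma 1 is tight, and gives the corresponding limits under a margin. We say that a learner *retains $b$ bits* if its classifier is determined by a $b$-bit string together with a random string that is independent of the data. The random string, which may describe hash functions, is not counted.

**Theorem 2**

*(a) For all positive integers $B$ and $\kappa$, there are a distribution and a matrix $U$ of row norm $B$ such that every index of outdegree at most $\kappa B$ has loss at least $L(U)+1/(200\kappa^2)$.*

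*(b) Let $l\ge2$, $0<\gamma\le1/3$ and $0<\epsilon\le10^{-3}$. Let $k$ be the largest integer with $k\le l-1$ and $16^{-k}>56\epsilon$, and put $Q=\lfloor\sqrt{k/2}/\gamma\rfloor$. Suppose $K\ge2Q$ and $n\ge2Q+64k$. There is a finite family of distributions with margin $\gamma$, on each of which every index of outdegree at most $Q/4$ has error greater than $\epsilon$.*

*(c) A learner with expected error at most $\epsilon$ on every member of this family retains more than $nQ/32$ bits.*

The proof is in Appendix A. Note that $k=\Theta(\min\{l,\log(1/\epsilon)\})$.

## 4. Discovering the Connections within the Budget

Figure 1 gives the algorithm, which we call Audition-and-Refit. Its inputs are an accuracy $\epsilon$, an integer $\kappa$, and positive integers $B_f\le B$, where $B\ge2$ is an integer. Feature $f$ receives the budget $d_f=\kappa B_f$, and is *full* once it has $d_f$ edges. We set
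$$d=\kappa B,\qquad R=ld,\qquad \rho=\frac1{4lB},\qquad \eta=\frac{\epsilon}{16B},\qquad \delta=\frac{\epsilon^2}{512\,lBd}.$$

For a set $S$ of edges, let $\mathcal C(S)$ be the set of matrices supported on $S$ with entries in $[-2B,2B]$. Let $\mathrm{opt}(S)$ be the minimum of $L$ on $\mathcal C(S)$. The gradient of $L$ at $W$ has entries
$$g_{f,c}=\mathbb E\big[x_f\,(p^W_c(x)-\mathbf 1[c=y])\big].$$

```
Algorithm Audition-and-Refit
 1. S_0 ← empty set.
 2. For r = 0, ..., R−1:
    2.1 W_r ← Refit(S_r).
    2.2 Run Audition(W_r, S_r). Full features discard their candidates.
    2.3 Every feature f draws an independent coin ξ(r,f), equal to 1 with
        probability ρ·B_f. If ξ(r,f) = 1 and f holds a candidate c(r,f),
        the edge (f, c(r,f)) is added. Call the new edge set S_(r+1).
 3. Return W_R ← Refit(S_R).
                                  (a)

Procedure Audition(W, S)          /* J = ⌈4l/η⌉,  m = ⌈16Jn/η²⌉ */
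 Repeat J times:
  1. Read n examples. For each, draw a class: y with probability 1/2, and
     otherwise a sample from p^W(x). Each feature f nominates the class c
     drawn on the first example in which f is active, unless (f,c) is in S.
  2. Read m examples. Each feature with a nominee c estimates g(f,c) by
     the sample mean.
  3. Each feature keeps as its candidate the nominee whose estimate has
     had the largest absolute value so far.
                                  (b)

Procedure Refit(S)                /* T = ⌈8B²nd/δ²⌉ */
 Starting at 0, run projected stochastic gradient descent on C(S) with
 step size B·sqrt(2nd/T). Stop after a number of steps chosen uniformly
 from {0, ..., T−1}, and return the current weights.
                                  (c)
```

Figure 1: (a) The main loop. (b) The search for new connections, which uses a constant number of words per feature. (c) The corrective step. Every example is read once and then discarded.

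**Theorem 3** *There is an absolute constant $C$ for which the following holds. Let $0<\epsilon\le1/2$, $0\le\lambda\le1$, and*
$$\kappa\ \ge\ C\left(\sqrt{\lambda/\epsilon}+\ln B\cdot\ln\frac{\ln K}{\epsilon}\right).\tag{1}$$
*Run Audition-and-Refit on independent examples from any distribution. Then, for every matrix $U$ with $\|U_f\|_1\le B_f$ for all $f$ and $\min\{1,L(U)\}\le\lambda$,*
$$\mathbb E\,L(W_R)\le L(U)+2\epsilon .$$
*Feature $f$ never has more than $\kappa B_f$ edges, and the total memory is $O(\kappa\sum_fB_f)$ words. The amortized time per example is $O(dl\log(dl))$. The number of examples is $O(nl^3(Bd/\epsilon)^4)$.*

The choice $\lambda=1$ is always valid. The number of classes enters all of these bounds only through the factor $\ln\ln K$ in (1). The budgets need not be equal, so a few features with heavy rows cost the others only the factor $\ln B$.

**Corollary 4** *Suppose the distribution has margin $\gamma\le1/2$, and let $B=\lceil\ln(K/\epsilon)/\gamma\rceil$. Audition-and-Refit attains expected error at most $5\epsilon$ with outdegree $O\big(B\ln B\,\ln((\ln K)/\epsilon)\big)=\tilde O(1/\gamma)$.*

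**Proof** If $U$ has margin $\gamma$, then $L(BU)\le\ln(1+Ke^{-B\gamma})\le\epsilon$. Apply Theorem 3 with $B_f=B$ and $\lambda=\epsilon$. The expected loss is at most $3\epsilon$, so the expected error is at most $3\epsilon/\ln2$. ■

The rest of this section proves Theorem 3. We begin with the two procedures. We then show that each round gains a first-order term and pays a curvature term, and finally we bound the total curvature.

### 4.1 Choosing a Candidate for Each Feature

Fix $W$ and $S$. Let $G_f$ be the largest $|g_{f,c}|$ with $(f,c)\notin S$, or 0 if there is no such class. Let $c_f$ be the candidate returned by Audition. When there is none, we read $g_{f,c_f}$ as 0.

**Lemma 5** $\mathbb E\sum_f\big(G_f-|g_{f,c_f}|\big)\le\eta$.

**Proof** Let $\pi_f$ be the probability that $f$ is active, so that $\sum_f\pi_f\le l$. Suppose $G_f>0$ is attained by $c^*$. Since $|x_f|\le1$,
$$G_f\le\mathbb E\big[\mathbf 1[x_f\ne0]\,(p^W_{c^*}(x)+\mathbf 1[y=c^*])\big].$$
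Thus, given that $f$ is active, step 1 draws $c^*$ with probability at least $G_f/(2\pi_f)$. The feature is active in at least one of $n$ examples with probability $1-(1-\pi_f)^n\ge n\pi_f/(1+n\pi_f)$. Each trial therefore nominates $c^*$ with probability at least $G_f/(2(\pi_f+1/n))$.

The event that $c^*$ is never nominated contributes at most
$$G_f\exp\left(-\frac{JG_f}{2(\pi_f+1/n)}\right)\le\frac{\pi_f+1/n}{J}$$
to the expected shortfall of $f$. These terms sum to at most $2l/J\le\eta/2$.

If $c^*$ is nominated, the shortfall is at most twice the largest estimation error of $f$. There are at most $J$ estimates, each with mean squared error at most $\mathbb E[x_f^2]/m$. The largest error therefore has expectation at most $\sqrt{J\,\mathbb E[x_f^2]/m}$. Since $\sum_f\mathbb E[x_f^2]\le1$, Cauchy–Schwarz bounds the total contribution by $2\sqrt{Jn/m}\le\eta/2$. ■

### 4.2 Refitting the Weights

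**Lemma 6** *If $|S|\le nd$, the output $W$ of Refit satisfies $\mathbb E\,L(W)\le\mathrm{opt}(S)+\delta$.*

**Proof** We use the standard bound for projected online gradient descent (Zinkevich, 2003). Suppose it starts at 0, gradients have norm at most $G$, and the step size is $A/(G\sqrt T)$. Then its regret over $T$ convex losses, against any feasible point of norm at most $A$, is at most $AG\sqrt T$. On independent examples, a uniformly chosen iterate thus has expected excess loss at most $AG/\sqrt T$. Here we may take $A=2B\sqrt{nd}$ and $G=\sqrt2$, which gives $AG/\sqrt T\le\delta$. ■

Now fix $U$ as in Theorem 3. Define the *share* of class $c$ on an example by
$$q^W_c(x,y)=\big|p^W_c(x)-\mathbf 1[c=y]\big|.$$
The shares satisfy
$$\sum_cq^W_c=2(1-p^W_y)\le2\min\{1,-\ln p^W_y\}.\tag2$$

We follow three quantities:
$$D_r=\mathbb E\,\mathrm{opt}(S_r)-L(U),\qquad \Gamma_r=\mathbb E\sum_fB_f\,|g_{f,c_{r,f}}|,\qquad H_r=\mathbb E\sum_fB_f\,x_f^2\,q^{W_r}_{c_{r,f}}(x,y).$$
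The gradient is taken at $W_r$, and the sums run over the features that hold a candidate after step 2.2. The expectations cover the whole run and a fresh example $(x,y)$, so all three quantities are deterministic. Since edges are never removed, $D_r$ is nonincreasing. Also $D_0\le\ln K$.

The next lemma says that the candidates have large gradients as long as we are far from $U$.

**Lemma 7** $D_r\le2\Gamma_r+\epsilon/2$ *for all $r<R$.*

**Proof** We first replace $U$ by a matrix that ignores the features that may become full. Call $f$ *unlucky* if at least $d_f$ of its $R$ coins equal 1. These events are independent across features, and only an unlucky feature can become full. Since $R\rho B_f=d_f/4$, the probability that $f$ is unlucky is
$$\phi_f\le\binom R{d_f}(\rho B_f)^{d_f}\le(e/4)^{d_f}\le e^{-\kappa B_f/3}.$$
For large $C$, condition (1) gives $\kappa\ge9+3\ln(8/\epsilon)$. Hence $\phi_fB_f^2e^{B_f}\le\epsilon/8$.

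Let $\zeta_f=0$ if $f$ is unlucky and $\zeta_f=1/(1-\phi_f)$ otherwise, and put $V_f=\zeta_fU_f$. Then $\|V_f\|_1\le2B_f$. The variable $\zeta_f-1$ has mean 0, absolute value at most 1, and variance at most $2\phi_f$.

Fix an example and a class $c$, and let $b_f=x_f(U_{f,c}-U_{f,y})$, so that $|b_f|\le B_f|x_f|$. From $e^t\le1+t+t^2e^{|t|}/2$ we get
$$\mathbb E\,e^{(\zeta_f-1)b_f}\le1+\phi_fb_f^2e^{B_f}\le e^{\epsilon x_f^2/8}.$$
Multiplying over $f$ and using Jensen's inequality as in Lemma 1 gives
$$\mathbb E\,L(V)\le L(U)+\epsilon/8.\tag3$$

Next fix an outcome of the run. Let $V'$ be the restriction of $V$ to $S_r$, which lies in $\mathcal C(S_r)$, and let $Z=V'-W_r$. The rows of $V$ belonging to full features vanish. By convexity,
$$L(W_r)-L(V)\le-\langle g,Z\rangle+2\sum_{f\text{ not full}}B_fG_f.\tag4$$
By Lemma 5, the last term has expectation at most $2\Gamma_r+2B\eta=2\Gamma_r+\epsilon/8$.

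All scores of $Z$ have absolute value at most $4B\sqrt l$. The second derivative of $L$ along $Z$ is an expected variance of these scores, so it is at most $16B^2l$. For $\theta\in(0,1]$ we have $W_r+\theta Z\in\mathcal C(S_r)$, and therefore
$$\mathrm{opt}(S_r)\le L(W_r)+\theta\langle g,Z\rangle+8\theta^2B^2l.$$
Take $\theta=\epsilon/(64B^2l)$. Lemma 6 then gives $\mathbb E[-\langle g,Z\rangle]\le\delta/\theta+\epsilon/8\le\epsilon/4$.

Combining these bounds with (3) and (4) yields $D_r\le\mathbb E\,L(W_r)-L(U)\le2\Gamma_r+\epsilon/2$. ■

### 4.3 Admitting the Candidates

Many features may hold the same candidate, and their effects on a score add up. The coins keep this interference small.

**Lemma 8** *For all $r<R$ and $\alpha\in[0,1]$,*
$$D_r-D_{r+1}\ge\rho\,(\alpha\Gamma_r-2\alpha^2H_r)-\delta.$$

**Proof** Condition on the run before step 2.3 of round $r$, and drop the subscript $r$ from coins and candidates. Write $\rho_f=\rho B_f\le1/(4l)$ and $a_f=-\alpha\operatorname{sign}(g_{f,c_f})$. Form $W'\in\mathcal C(S_{r+1})$ from $W_r$ by giving each new edge $(f,c_f)$ the weight $a_f$.

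Fix an example, and write $p$ and $q$ for the probabilities and shares under $W_r$. For $c\ne y$ put
$$b_{f,c}=a_fx_f\big(\mathbf 1[c_f=c]-\mathbf 1[c_f=y]\big)\in[-1,1].$$
The loss on the example changes by
$$\ln\Big(p_y+\sum_{c\ne y}p_c\,e^{\sum_f\xi_fb_{f,c}}\Big)\le\sum_{c\ne y}p_c\big(e^{\sum_f\xi_fb_{f,c}}-1\big).$$

We use the inequality $e^t\le1+t+t^2$ for $|t|\le1$ twice. First, independence of the coins gives $\mathbb E\,e^{\sum_f\xi_fb_{f,c}}\le e^t$, where $t=\sum_f\rho_f(b_{f,c}+b_{f,c}^2)$. At most $l$ terms are nonzero, so $|t|\le1/2$. By Cauchy–Schwarz,
$$t^2\le4\Big(\sum_f\rho_f|b_{f,c}|\Big)^2\le\sum_f\rho_fb_{f,c}^2.$$
A second use of the inequality now gives $e^t-1\le\sum_f\rho_f(b_{f,c}+2b_{f,c}^2)$.

Checking the cases $c_f=y$ and $c_f\ne y$ shows that
$$\sum_{c\ne y}p_cb_{f,c}=a_fx_f\big(p_{c_f}-\mathbf 1[c_f=y]\big),\qquad\sum_{c\ne y}p_cb_{f,c}^2=a_f^2x_f^2\,q_{c_f}.$$
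Taking all expectations, we obtain $\mathbb E\,L(W')\le\mathbb E\,L(W_r)-\rho\alpha\Gamma_r+2\rho\alpha^2H_r$. The claim follows from $\mathrm{opt}(S_{r+1})\le L(W')$ and Lemma 6. ■

### 4.4 Why Few Admissions Suffice

Bounding each share by 1 in Lemma 8 leads to the usual $B^2/\epsilon$. If the shares stayed fixed we could do much better. The classes admitted by one feature are distinct, so by (2) their shares would total at most 2 over the entire run.

The danger is that the shares move, so that each class has a large share just when it is admitted. We show that such movement must be paid for by a decrease in loss.

Let $v_r$ be the random vector with entries $v_{r,c}=\big(q^{W_r}_c(x,y)\big)^{1/2}$, where the same fresh example is used for all $r$. For random vectors, write $\|v\|_*^2=\mathbb E\sum_cv_c^2$.

**Lemma 9** *If $r\le s$, then $\|v_r-v_s\|_*^2\le2(D_r-D_s)+4\delta$.*

**Proof** Let $p$ and $p'$ be the predicted distributions under $W_r$ and $W_s$. The definition of the softmax gives the identity
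$$\frac{L(W_r)+L(W_s)}2-L\Big(\frac{W_r+W_s}2\Big)=\mathbb E_x\Big[-\ln\sum_c\sqrt{p_cp'_c}\Big].$$
Since $-\ln t\ge1-t$, the right side is at least $\frac12\mathbb E_x\|\sqrt p-\sqrt{p'}\|_2^2$. The midpoint lies in $\mathcal C(S_s)$, so its loss is at least $\mathrm{opt}(S_s)$. Taking expectations and applying Lemma 6 gives
$$\|\sqrt p-\sqrt{p'}\|_*^2\le D_r-D_s+2\delta.$$

For $c\ne y$ we have $v_{r,c}=\sqrt{p_c}$, and $v_{r,y}$ is the Euclidean norm of these other entries. The same holds for $v_s$ and $p'$. By the reverse triangle inequality, $\|v_r-v_s\|_2^2\le2\|\sqrt p-\sqrt{p'}\|_2^2$. ■

Thus squared distances are bounded by a quantity that is additive in time, as they are for a sum of orthogonal terms. This permits a maximal inequality.

**Lemma 10** *Let $\Delta\ge2\epsilon$ and $h=\lceil\log_2(256B)\rceil$. Let $I$ be a set of rounds $r<R$ with $D_r\in(\Delta/2,\Delta]$. Then*
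$$\rho\sum_{r\in I}H_r\le8\lambda+14h^2\Delta+\frac{\rho|I|\Delta}{64}.$$

**Proof** Assume $I$ is nonempty. Our choice of $\delta$ ensures that $4\delta\le\Delta/2^h$.

For each level $k=0,\dots,h$, divide $(\Delta/2,\Delta]$ into $2^k$ equal half-open cells. For $r\in I$, let $r(k)$ be the earliest round of $I$ whose $D$-value lies in the same level-$k$ cell as $D_r$. These rounds are deterministic and satisfy $r(0)\le\dots\le r(h)\le r$. The round $r(0)=r_0$ is the same for all $r$. Lemma 9 gives
$$\|v_{r(k)}-v_{r(k-1)}\|_*^2\le\frac{3\Delta}{2^k},\qquad\|v_r-v_{r(h)}\|_*^2\le\frac{2\Delta}{2^h}.\tag5$$

The pair $(r(k-1),r(k))$ is determined by the level-$k$ cell of $D_r$. It therefore ranges over a set $P_k$ of at most $2^k$ pairs. Define the envelope $u_c=\max_{r\in I}v_{r(h),c}$. Telescoping gives, for every outcome and every class,
$$u_c\le v_{r_0,c}+\sum_{k=1}^h\Big(\sum_{(i,j)\in P_k}(v_{j,c}-v_{i,c})^2\Big)^{1/2}.$$
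By the triangle inequality and (5), $\|u\|_*\le\|v_{r_0}\|_*+h\sqrt{3\Delta}$. By (2) and Lemma 6,
$$\|v_{r_0}\|_*^2\le2\min\{1,L(U)+\Delta+\delta\}\le2\lambda+4\Delta.$$
Since $h\ge9$, it follows that
$$\|u\|_*^2\le4\lambda+7h^2\Delta.\tag6$$

The coins of round $r$ are independent of $W_r$, the candidates and the fresh example. Hence
$$\rho H_r=\mathbb E\sum_f\xi_{r,f}\,x_f^2\,v_{r,c_{r,f}}^2\le2\,\mathbb E\sum_f\xi_{r,f}\,x_f^2\,u_{c_{r,f}}^2+2\,\mathbb E\sum_f\xi_{r,f}\,x_f^2\,\|v_r-v_{r(h)}\|_2^2.$$

Sum the first term on the right over $r\in I$. In every outcome, the candidates $c_{r,f}$ with $\xi_{r,f}=1$ are distinct for a fixed $f$, because each becomes an edge. So the sum is at most $2\,\mathbb E\sum_fx_f^2\sum_cu_c^2\le2\|u\|_*^2$. This step needs no independence between $u$ and the coins.

In the second term, $r(h)\le r$, so $v_r-v_{r(h)}$ is independent of the coins of round $r$. By (5), the term is at most $2\rho B\cdot2\Delta/2^h\le\rho\Delta/64$. Together with (6), this proves the lemma. ■

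### 4.5 Putting the Rounds Together

**Proof of Theorem 3** Fix $\Delta=2^j\epsilon$ with $j\ge1$. Let $I$ consist of the rounds $r<R$ for which both $D_r$ and $D_{r+1}$ lie in $(\Delta/2,\Delta]$, and put $t=\rho|I|$.

For $r\in I$ we have $D_r>\epsilon$, so Lemma 7 gives $\Gamma_r\ge D_r/4\ge\Delta/8$. The decreases $D_r-D_{r+1}$ over $I$ total at most $\Delta/2$. Also $|I|\delta\le R\delta\le\Delta/2$. Summing Lemma 8 over $I$ and applying Lemma 10, we get
$$\Delta\ \ge\ \frac{\alpha t\Delta}8-2\alpha^2\Big(8\lambda+14h^2\Delta+\frac{t\Delta}{64}\Big).$$

Let $A=(16\lambda/\Delta+28h^2)^{1/2}$. Since $\alpha^2\le\alpha$, the last inequality implies $1\ge3\alpha t/32-\alpha^2A^2$. Choosing $\alpha=1/A$ gives
$$t\le22A\le88\sqrt{\lambda/\Delta}+117h.$$
At most one round outside $I$ has its $D$-value in $(\Delta/2,\Delta]$.

Suppose that $D_R>\epsilon$. Then every round belongs to one of the ranges with $1\le j\le\lceil\log_2((\ln K)/\epsilon)\rceil$. Summing over $j$,
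$$\frac\kappa4=\rho R\le213\sqrt{\lambda/\epsilon}+118\,h\left\lceil\log_2\frac{\ln K}\epsilon\right\rceil.$$
This contradicts (1) for large $C$. Hence $D_R\le\epsilon$, and Lemma 6 gives $\mathbb E\,L(W_R)\le L(U)+\epsilon+\delta\le L(U)+2\epsilon$.

Step 2.2 enforces the budgets. Apart from its edges, a feature stores a nominee, a candidate and a constant number of counters. An example is processed by one retrieval, as in Section 3.1, followed by updates to the active features. The $O(n)$ work per trial is charged to the examples of that trial, and the $O(nd)$ work of resetting the weights is charged to an audition.

An audition reads $J(n+m)=O(nl^2B^4/\epsilon^4)$ examples. A refit reads at most $T=O(nl^2B^4d^3/\epsilon^4)$. There are $R=ld$ rounds, which gives the stated total. ■

The indices of Madani et al. (2009) have nonnegative weights. If $U$ is nonnegative, ours can be kept so. Restrict the entries in $\mathcal C(S)$ to $[0,2B]$, and replace $|g|$ by $\max\{0,-g\}$ in Audition and in the analysis. In Lemma 8, take $a_f=\alpha$ when $g_{f,c_f}<0$ and $a_f=0$ otherwise. The proofs are otherwise unchanged.

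## 5. Mistake-Driven Learning on Arbitrary Sequences

We now let the examples arrive in any order, and ask for finitely many mistakes. This goal costs more memory.

To see why, take $\epsilon$ in Theorem 2 so small that $k=l-1$. Suppose a learner makes a finite expected number of mistakes on the stream drawn from each member of the family. Its error at time $t$ then tends to zero on every member. The family is finite, so at some time the error is below $\epsilon$ on all of them. By Theorem 2, the learner needs $\Omega(\sqrt l/\gamma)$ bits per feature. If it predicts with an index, it also needs outdegree $\Omega(\sqrt l/\gamma)$.

The update in Figure 2 attains this outdegree. It follows each step of the multiclass perceptron (see Crammer and Singer, 2003) by a Misra–Gries step in each active row.

```
Algorithm CappedPerceptron(d)              /* initially W = 0 */
 On each example (x, y), predict a top-scoring class ŷ.
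 If ŷ ≠ y, then for each active feature f:
  1. W(f,y) ← W(f,y) + x_f  and  W(f,ŷ) ← W(f,ŷ) − x_f.
  2. If row f has more than d nonzero weights, let θ be the (d+1)-th
     largest absolute value in the row. Move each weight in the row
     toward 0 by θ, stopping at 0.
```

Figure 2: A mistake-driven update that leaves at most $d$ edges at each feature. It takes $O(dl\log(dl))$ time per example.

**Theorem 11** *Let $d+1\ge4\sqrt l/\gamma$, and let $U$ have row norms at most 1. On any sequence of examples, CappedPerceptron makes at most*
$$\frac{8\|U\|_F^2}{\gamma^2}+4\sum_t\max\{0,\,1-\gamma_t/\gamma\}$$
*mistakes, where $\gamma_t=s_y-\max_{c\ne y}s_c$ is computed under $U$ on example $t$. In particular, it makes at most $8n/\gamma^2$ mistakes on data with margin $\gamma$.*

**Proof** Consider a finite prefix with $M$ mistakes, and let $\Lambda$ be the sum in the statement. On a mistake, the score of $\hat y$ under $W$ is at least that of $y$, so step 1 raises $\|W\|_F^2$ by at most 2. Step 2 does not raise it. Hence $\|W\|_F\le\sqrt{2M}$ at the end.

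The perceptron steps add at most $2\sqrt l\,M$ to the sum of the absolute weights. A shrinkage by $\theta$ removes at least $(d+1)\theta$ from that sum. The values of $\theta$, over all rows and times, therefore total at most $2\sqrt l\,M/(d+1)\le\gamma M/2$.

A shrinkage of row $f$ lowers $\langle W,U\rangle$ by at most $\theta\|U_f\|_1\le\theta$. The perceptron steps raise it by at least $\gamma(M-\Lambda)$ in total. Thus $\gamma M/2-\gamma\Lambda\le\|U\|_F\sqrt{2M}$, and so
$$M\le2\Lambda+\frac{2\|U\|_F\sqrt{2M}}{\gamma}\le2\Lambda+\frac M2+\frac{4\|U\|_F^2}{\gamma^2}.$$
Rearranging gives the bound. Finally, $\|U\|_F^2\le n$. ■

## 6. Conclusions

We have proved quantitative forms of both conjectures behind index learning. A feature needs a number of connections nearly proportional to the $\ell_1$ norm of its dense weights. Those connections can be discovered from a stream in the space that they finally occupy, with the cost per example of one index lookup. Up to logarithmic factors, no smaller outdegree suffices in general.

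Several questions remain. The sample bound in Theorem 3 is linear in the number of features, but it is a large polynomial in the other parameters, and we have not tested the algorithm experimentally. Our guarantees concern new updates, and do not cover the Feature-Focus update of Madani et al. (2009). Logarithmic factors separate Corollary 4 from Theorem 2. We also do not know whether $\tilde O(1/\gamma)$ connections per feature suffice during training to reach a small error rate on a sequence that is fixed in advance but arbitrarily ordered.

## Appendix A. Lower Bounds

**Proof of Theorem 2(a)** Put $d=\kappa B$ and $a=1/(2\kappa)$. There is one feature, always equal to 1, and there are $4d$ classes. Let $U$ give weight $a$ to half of the classes and 0 to the rest, so that its row norm is $B$. Draw $y$ from $p^U$.

The true probabilities of two classes from different halves differ by $\tanh(a/2)/(2d)$. An index $W$ of outdegree at most $d$ gives weight zero to at least $d$ classes in each half, and all these classes receive the same predicted probability. Pairing them across the halves gives
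$$\|p^U-p^W\|_1\ge\tfrac12\tanh(a/2)\ge a/5.$$
By Pinsker's inequality, $L(W)-L(U)=\mathrm{KL}(p^U\|p^W)\ge a^2/50=1/(200\kappa^2)$. ■

**Proof of Theorem 2(b) and (c)** We use $2Q$ classes $(j,b)$, with $1\le j\le Q$ and $b\in\{0,1\}$. There is one *anchor* feature for each $j$. There are also $N$ *ordinary* features, where $N$ is the largest even integer not exceeding $n-Q$. Then $N\ge n/2\ge32k$ and $Q\ge2$. Any remaining features and classes are unused.

The family is indexed by the matrices $z\in\{0,1\}^{N\times Q}$ that have $N/2$ ones in each column. To draw an example from the distribution $P_z$, first choose the label $(j,b)$ uniformly. Then choose a uniform $k$-subset of $\{f:z_{f,j}=b\}$. Give these $k$ features the value $1/\sqrt{2k}$, and give anchor $j$ the value $1/\sqrt2$. The instance has unit norm and $k+1\le l$ active features.

*The margin.* Let $U$ connect anchor $j$ to $(j,0)$ and $(j,1)$, each with weight $1/2$. Let it connect each ordinary feature $f$ to every class $(j,z_{f,j})$ with weight $1/Q$. All these rows have norm 1.

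Put $\gamma_0=\sqrt{k/2}/Q\ge\gamma$. The true class $(j,b)$ scores $1/\sqrt8+\gamma_0$. The class $(j,1-b)$ scores $1/\sqrt8$. Every other class scores at most $\gamma_0$. The margin is therefore at least $\min\{\gamma_0,1/\sqrt8\}\ge\gamma$.

*A counting fact.* For each $j$, choose a bit $b_j$ and a set $F_j\subseteq\{f:z_{f,j}=b_j\}$, and suppose that $\sum_j|F_j|\ge NQ/8$. Call an example *covered* if, for some $j$, its label is $(j,b_j)$ and all its ordinary features lie in $F_j$. We claim that
$$P_z(\text{covered})\ge16^{-k}/14.\tag7$$

The fractions $|F_j|/(N/2)$ lie in $[0,1]$ and have average at least $1/4$. So at least $Q/7$ of them are at least $1/8$. For each such $j$, the random subset falls inside $F_j$ with probability at least
$$\left(\frac{N/16-k}{N/2}\right)^k\ge16^{-k}.$$
Each label has probability $1/(2Q)$, and (7) follows.

*Part (b).* Let $W$ have outdegree at most $Q/4$. Choose $b_j$ so that anchor $j$ gives $(j,b_j)$ no more weight than $(j,1-b_j)$. Let $F_j$ consist of the ordinary features with $z_{f,j}=b_j$ that have no edge to either of these two classes. Then $\sum_j|F_j|\ge NQ/2-NQ/4$.

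On a covered example, the wrong class $(j,1-b_j)$ scores at least as high as the true class. By (7), the error exceeds $\epsilon$. If ties are instead broken by a fixed order of the classes, the same argument works with $(j,b_j)$ chosen as the loser of a tie.

*Part (c).* Suppose that $z$ and $z'$ differ in at least $NQ/4$ entries. Take $b_j=0$ and $F_j=\{f:z_{f,j}=0,\ z'_{f,j}=1\}$. The columns are balanced, so these sets account for exactly half of the differences, and (7) applies.

A covered instance has the same probability under $P_z$ and $P_{z'}$, but its label is $(j,0)$ under the first and $(j,1)$ under the second. Hence the errors of any fixed classifier on the two distributions sum to at least $16^{-k}/14$.

It follows that the matrices $z$ on which a fixed classifier has error below $16^{-k}/28$ lie in a Hamming ball of radius $NQ/4$. Such a ball has at most $2^{0.812NQ}$ points. Since $N\ge32$, the family has
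$$\binom N{N/2}^Q\ge\left(\frac{2^N}{\sqrt{2N}}\right)^Q\ge2^{0.906NQ}$$
members.

Now suppose that the learner retains at most $nQ/32\le NQ/16$ bits, and fix its random string. It can then produce at most $2^{NQ/16}$ classifiers. Since $NQ\ge64$, at least half of the members of the family have error at least $16^{-k}/28$ under all of them. Averaging over the random string shows that, on some member, the expected error is at least $16^{-k}/56>\epsilon$. ■
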